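# Likelihood-informed subspaces without posterior samples: a dimension-free reduction of sampling to optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accuracy of a likelihood-informed subspace (LIS) is governed by $H_1$, the posterior Gram matrix of the log-likelihood gradient. Estimating $H_1$ requires the posterior samples that the subspace is meant to deliver. We break this circle for every log-concave likelihood with a Gaussian prior and finite $H_1$. Starting from the prior, one can sample the posterior to total variation error $\varepsilon$ with a number of maximum a posteriori (MAP) solves and likelihood evaluations that is polynomial in $\log\det(I+H_1)$ and $\log(1/\varepsilon)$. The count involves neither the ambient dimension nor any Lipschitz or smoothness constant, and nothing is assumed about intermediate densities. The method replaces marginalization of the likelihood by an upper envelope, and learns the subspace from gradients of that envelope. We also show that derivatives cannot replace the MAP solves: a method using only local information can need exponentially many queries in $\log\det(I+H_1)$.

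## 1. Introduction

Bayesian inverse problems and latent Gaussian models lead to target densities

$$\pi(x)=\frac1Z\,\mu(x)f(x),\qquad Z=\int\mu(x)f(x)\,dx,\qquad x\in\mathbb R^d,$$

where $\mu$ is the prior and $f=e^{-\Phi}$ is the likelihood. Two features make $\pi$ expensive to sample. The dimension $d$ grows as the discretization is refined, and the posterior becomes very narrow in some directions as the data improve. One hopes that the cost depends mainly on the number of informed directions, and only weakly on how narrow they are. This work proves such a statement in the following setting.

**Assumption 1.1.** After whitening, $\mu=\mathcal N(0,I_d)$. The function $\Phi:\mathbb R^d\to\mathbb R$ is convex, and $\mathbb E_\pi\|\nabla\Phi\|^2<\infty$.

The gradient exists almost everywhere by convexity. No further regularity is used.

### 1.1 Likelihood-informed subspaces and effective dimension

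Let $\mathcal X_r$ be a subspace of dimension $d_r$, with orthogonal complement $\mathcal X_\perp$ and orthogonal projectors $P_r,P_\perp$. Set

$$H_1=\mathbb E_\pi[\nabla\Phi\,\nabla\Phi^\top],\qquad \mathcal R(\mathcal X_r,H_1)=\operatorname{tr}(P_\perp H_1P_\perp).$$

The LIS method [11, 27] averages the likelihood over $\mathcal X_\perp$. Cui and Tong [12, Theorem 2.4] bound the resulting Hellinger error by $\frac12\mathcal R(\mathcal X_r,H_1)^{1/2}$.

They also point out a dilemma. The prior Gram matrix is easy to estimate but can give poor subspaces, whereas $H_1$ is an average over the unknown posterior. They propose adaptive Markov chain Monte Carlo (MCMC) and sequential Monte Carlo schemes to estimate it. Their analysis bounds an acceptance rate and a per-stage variance, but not the total cost.

We measure that cost by

$$\Lambda=\log\det(I+H_1),\qquad \Lambda_c=\log\det\big(I+\operatorname{Cov}_\pi(\nabla\Phi)\big)\le\Lambda .$$

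If $\mathcal X_r$ is any leading eigenspace of $H_1$, then

$$\Lambda\le d_r\log\big(1+\lambda_1(H_1)\big)+\mathcal R(\mathcal X_r,H_1).\tag{1}$$

Thus a strongly informed direction contributes only the logarithm of its eigenvalue. The residual in (1) need not be small.

### 1.2 Posterior approximation via optimization

**Definition 1.2 (Queries).** For $B\succ0$, let

$$\operatorname{MAP}(x,B)=\arg\min_y\Big\{\Phi(y)+\tfrac12(y-x)^\top B^{-1}(y-x)\Big\}.\tag{2}$$

A *query* is one evaluation of $\Phi$, or one exact solve (2) with $B=aP_r+bP_\perp$ for some subspace and some $a,b>0$.

Problem (2) is ordinary MAP estimation with a shifted prior mean and a rescaled prior covariance that has a low-rank correction. We work with exact real arithmetic.

**Definition 1.3 (Envelope likelihood).** Let $\Phi_B(x)$ be the minimum value in (2). Define

$$\varphi_B(x)=\frac1{Z_B}\,\mu(x)e^{-\Phi_B(x)},\qquad F(B)=\log\frac{Z_B}{Z},\qquad G_B=\nabla\Phi_B,$$

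where $Z_B$ normalizes $\varphi_B$.

The function $\Phi_B$ is a Moreau envelope [4]. It is convex and nonincreasing in $B$, and

$$\Phi_B\le\Phi,\qquad G_B(x)=B^{-1}\big(x-\operatorname{MAP}(x,B)\big).$$

The gradient $G_B$ is Lipschitz, with $0\preceq\nabla^2\Phi_B\preceq B^{-1}$ almost everywhere. Two queries give both $\Phi_B(x)$ and $G_B(x)$.

Since $\Phi_B\le\Phi$, a draw $X\sim\varphi_B$ can be accepted with probability $e^{\Phi_B(X)-\Phi(X)}$. An accepted draw has law exactly $\pi$, and the acceptance rate is $e^{-F(B)}$. There is no truncation error.

### 1.3 Related work and main contributions

1. **Dimension independent cost.** The main result is Theorem 5.1. Given only a number $D\ge\max(1,\Lambda_c)$, one can sample $\pi$ to total variation error $\varepsilon$ with $\operatorname{poly}(D,\log(1/\varepsilon))$ queries.

2. **Pointwise accuracy from $H_1$.** Section 2 shows that $\pi\le\exp(\frac12\operatorname{tr}(BH_1))\,\varphi_B$ everywhere.

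3. **A subspace learned without posterior samples.** Section 3 shows that polynomially many gradients, taken at draws from successive envelopes, span a subspace with acceptance rate at least $1/2$. Section 4 shows how to sample these envelopes from a cold start.

4. **Necessity of nonlocal queries.** Section 6 shows that methods based on values and derivatives of $\Phi$ can need $e^{\Omega(\Lambda)}$ queries, even when $\pi$ is almost a translate of the prior.

Adaptive and tempered subspace constructions appear in [10, 11, 12, 27], and more recently in [6, 24, 25]. We know of no bound on the total cost of any of them in terms of the spectrum of $H_1$. Log-determinants occur in the error certificates of Li et al. [20], which presuppose posterior or data averages. Randomize-then-optimize [3] uses optimization as its basic operation, but has no polynomial guarantee of the present kind.

For general log-concave densities, the algorithms of Lovász and Vempala [22] and Kook and Vempala [19] have cost polynomial in $d$. Dimension-free bounds depend at least polynomially on a global Lipschitz constant or Hessian bound [15, 17, 28], and therefore on the signal-to-noise ratio. The proximal Langevin analysis of [26] uses a posterior average of the squared gradient, but is polynomial in that average, in $d$ and in $1/\varepsilon$.

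In comparison,

$$\Lambda\le\min\big\{\operatorname{tr}H_1,\ d\log(1+\operatorname{tr}H_1/d)\big\},$$

and $\Lambda$ can be exponentially smaller than both $d$ and $\operatorname{tr}H_1$. Our queries are stronger than those used in most of these works. Section 6 shows that some strengthening is unavoidable.

Several ingredients are classical.

- Refining an envelope at sampled points is the idea of adaptive rejection sampling [16].
- Moreau envelopes are used for sampling in [14], where their error is controlled by a global Lipschitz constant.
- Differentiating the Prékopa–Leindler inequality, as in Theorem 2.1, follows [5, 7].
- Log-determinant potentials are standard in online learning [18].
- The mixing proof uses the framework of [21] and a Gaussian rotation argument of Maurey–Pisier type.
- The lower bound adapts the hard functions of Nemirovski [23].

The main new step is Proposition 3.1. It relates gradients under a poor envelope to the spectrum of the unknown matrix $H_1$.

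## 2. Accuracy of envelope densities

Write $m=\mathbb E_\pi X$, and let $W_2$ be the quadratic Wasserstein distance. Integration by parts gives $\mathbb E_\pi\nabla\Phi=-m$.

**Theorem 2.1.** *For every $B\succ0$:*

1. $F(tB)\ge tF(B)$ *for* $0<t\le1$.
2. $0\le F(B)\le\frac12\operatorname{tr}(BH_1)$. *In particular,* $\pi\le e^{\operatorname{tr}(BH_1)/2}\varphi_B$.

*Proof.* See Appendix B.1. ∎

The upper bound is attained when $\Phi$ is linear. For $B=\eta P_r+hP_\perp$ it tends to $\frac h2\mathcal R(\mathcal X_r,H_1)$ as $\eta\to0$. A large residual can therefore be offset by a proportionally small $h$.

At the start no good subspace is known, so we also need bounds for envelopes that are far from $\pi$.

**Proposition 2.2.** *For every $B\succ0$ and $0<h\le1/2$:*

1. $\mathbb E_{\varphi_B}\exp\big(\frac14G_B^\top BG_B\big)\le e^{F(B)}$, *and hence* $\mathbb E_{\varphi_B}[G_B^\top BG_B]\le4F(B)$.
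2. $W_2(\pi,\varphi_B)^2\le2F(B)$, *and hence* $\|\mathbb E_{\varphi_B}X\|^2\le2\|m\|^2+4F(B)$.
3. $F(hI)\le3\Lambda+2h\|m\|^2$.

*Proof.* See Appendix B.2. ∎

The mean $m$ can be exponentially large in $\Lambda$, but one solve locates it. For $a\in\mathbb R^d$, put

$$\Phi^a(x)=\Phi(x+a)+a^\top x .$$

The posterior for $\Phi^a$ is the law of $X-a$ with $X\sim\pi$. Its MAP solves are $\operatorname{MAP}(x+a-Ba,B)-a$, so each query for $\Phi^a$ is one query for $\Phi$.

**Proposition 2.3.** *Let $D\ge\max(1,\Lambda_c)$, $\delta\in(0,1/2)$ and $L=201D+4\log(1/\delta)$. Draw $\xi\sim\mu$ and set $a=\operatorname{MAP}(\xi,I)-\xi$. With probability at least $1-\delta$, the problem defined by $\Phi^a$ satisfies*

$$\Lambda\le L,\qquad\|m\|^2\le L,\qquad L\ge1.\tag{3}$$

*Proof.* See Appendix B.3. ∎

In Sections 3 and 4 we assume (3) and set

$$h=\frac1{100L},\qquad\eta=he^{-L},\qquad B_r=\eta P_r+hP_\perp .\tag{4}$$

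By monotonicity and Proposition 2.2, every subspace satisfies

$$F(B_r)\le F(I/2)\le4L.\tag{5}$$

## 3. Sample-based subspace construction

> **Algorithm 1: LIS from envelope gradients**
>
> **Input:** a number of rounds $K$.
> 1. Set $\mathcal X_r=\{0\}$.
> 2. Repeat $K$ times: draw $X\sim\varphi_{B_r}$, and replace $\mathcal X_r$ by $\mathcal X_r+\operatorname{span}\{G_{B_r}(X)\}$.
>
> **Output:** $\mathcal X_r$.

Early envelopes may put almost all their mass where $\pi$ has almost none. The matrix $H_1$ gives no direct control of gradients there. The next result shows that a poor envelope nevertheless has large gradients along informed directions that are still missing from $\mathcal X_r$.

**Proposition 3.1.** *Assume (3). Let $V\subset\mathcal X_\perp$ be spanned by the eigenvectors of $P_\perp H_1P_\perp$ with eigenvalues greater than $1$. Then*

$$1-e^{-F(B_r)}\le0.21+2h\,\mathbb E_{\varphi_{B_r}}\|P_VG_{B_r}\|^2 .$$

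*Proof.* See Appendix C.1. ∎

The algorithm never sees $V$. However, adding a direction correlated with $V$ decreases

$$\Lambda(\mathcal X_r):=\log\det(I+P_\perp H_1P_\perp),$$

which starts at most at $L$ and stays nonnegative. This limits the number of rounds.

**Theorem 3.2.** *Assume (3), and let $K=k\lceil1320L^2\rceil$ for an integer $k\ge1$. With probability at least $1-2^{-k}$, Algorithm 1 returns a subspace of dimension at most $K$ with $F(B_r)\le\log2$. On this event, $\pi\le2\varphi_{B_r}$ everywhere.*

*Proof.* See Appendix C.2. ∎

No eigenvalue gap or fourth moment of $\nabla\Phi$ is needed, because $H_1$ is never estimated. The conclusion can also be checked by observing the acceptance rate.

## 4. Integration with MCMC

It remains to sample $\varphi_B$ for $B=B_r$ and an arbitrary subspace. Write $x=z+u$ with $z\in\mathcal X_r$ and $u\in\mathcal X_\perp$, and let $\gamma$ be the standard Gaussian on $\mathcal X_\perp$. As in [10, 12], the two components are treated differently. We use a general log-concave sampler on $\mathcal X_r$, and preconditioned Crank–Nicolson moves [8] on $\mathcal X_\perp$.

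> **Algorithm 2: MCMC for an envelope**
>
> **Input:** $\mathcal X_r$, an angle $\theta$, an iteration count $n$.
> 1. Draw $u\sim\gamma$.
> 2. Repeat $n$ times. With probability $1/2$ do nothing. Otherwise:
>    - draw $z\sim\varphi_B(\cdot\mid u)$ and $\xi\sim\gamma$;
>    - set $u'=u\cos\theta+\xi\sin\theta$;
>    - replace $u$ by $u'$ with probability $1\wedge e^{\Phi_B(z+u)-\Phi_B(z+u')}$.
> 3. Draw $z\sim\varphi_B(\cdot\mid u)$.
>
> **Output:** $z+u$.

**Theorem 4.1.** *Assume (3), and let $\delta\in(0,1/2)$. There are explicit $\theta$ and*

$$n=O\big(L^4(L+\log(1/\delta))^3\big)$$

*such that, for every subspace, Algorithm 2 can be implemented with $\operatorname{poly}(d_r,L,\log(1/\delta))$ queries and an output law within total variation distance $3\delta$ of $\varphi_{B_r}$.*

*Proof.* See Appendix D. ∎

The conditional densities on $\mathcal X_r$ may have condition number of order $Le^{L}$, but the low-dimensional sampler pays only for its logarithm. On $\mathcal X_\perp$, the envelope has curvature at most $100L$.

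## 5. Dimension independent cost

**Theorem 5.1.** *Under Assumption 1.1, there is an algorithm with the following property. Given $\varepsilon\in(0,1/2)$ and $D\ge\max(1,\Lambda_c)$, it returns a point whose law is within total variation distance $\varepsilon$ of $\pi$. It uses at most*

$$Q=C\big(D+\log(1/\varepsilon)\big)^{C}$$

*queries and $dQ$ other arithmetic operations, where $C$ is a universal constant. In particular, any $D\ge\max\{1,\log\det(I+H_1)\}$ is admissible.*

*Proof.* Let $\delta=\varepsilon/4$ and $k=\lceil\log_2(1/\delta)\rceil$. The algorithm has three stages.

1. Translate the problem as in Proposition 2.3.
2. Run Algorithm 1 with $K=k\lceil1320L^2\rceil$.
3. Make up to $k$ rejection-sampling attempts with the final envelope. Return the first accepted point, translated back. If none is accepted, return $0$.

Suppose first that all envelope draws are exact. An accepted point then has the correct law. Condition (3) fails with probability at most $\delta$. Given (3), the final acceptance rate is below $1/2$ with probability at most $\delta$, by Theorem 3.2. Otherwise, all $k$ attempts fail with probability at most $\delta$.

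Now replace each of the at most $K+k$ envelope draws by Algorithm 2, with error at most $\delta/(K+k)$. On the event (3), the two procedures can be coupled to agree with probability at least $1-\delta$. The total error is at most $4\delta$.

Since $d_r\le K$, Theorem 4.1 gives the query bound. The remaining work consists of polynomially many operations on vectors in $\mathbb R^d$ and the arithmetic of the low-dimensional sampler. ∎

Stages 1 and 2 need to be run only once. When they succeed, each further sample takes at most two envelope draws on average. Such samples are the input needed by the Gram matrix estimator of [12, Theorem 4.2] with $\pi$ as the sampling density.

The parameter $D$ can often be bounded in advance.

**Proposition 5.2.**

1. *If $\Phi\in C^2$ and $\mathbb E_\pi\nabla^2\Phi$ is finite, then $\Lambda_c\le\log\det(I+\mathbb E_\pi\nabla^2\Phi)$.*
2. *If the data $y$ are drawn from the Bayesian model, with Fisher information matrix $\mathcal I(x)$, then $\mathbb E_y\Lambda\le\log\det(I+\mathbb E_\mu\mathcal I)$.*

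*Proof.* The Brascamp–Lieb inequality [2] gives

$$\operatorname{Cov}_\pi(\nabla\Phi)\preceq\mathbb E_\pi\big[\nabla^2\Phi\,(I+\nabla^2\Phi)^{-1}\nabla^2\Phi\big]\preceq\mathbb E_\pi\nabla^2\Phi ,$$

which proves claim 1. As observed in [13], exchanging the order of integration gives $\mathbb E_yH_1=\mathbb E_\mu\mathcal I$. Claim 2 follows from concavity of $\log\det$. ∎

For example, observe a Poisson process on $[0,1]$ with intensity $Te^{w}$, where $w=\sum_{j\le d}\sqrt{\sigma_j}\,x_je_j$. Suppose the $e_j$ are orthonormal and $\sum_j\sigma_je_j^2\le v$ pointwise. The potential $\Phi$ is convex, but its gradient and Hessian are unbounded. Since $\mathbb E_\mu e^{w}\le e^{v/2}$, claim 2 gives

$$\mathbb E_y\Lambda\le\sum_j\log\big(1+Te^{v/2}\sigma_j\big).$$

Uniformly in $d$, this is $O(T^{1/\alpha})$ when $\sigma_j=O(j^{-\alpha})$ with $\alpha>1$. It is $O(\log^2T)$ when $\sigma_j$ decays exponentially. Related notions of intrinsic dimension enter the cost of prior importance sampling exponentially [1].

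## 6. Limits of gradient-based constructions

Call a query at $x$ *local* if its answer depends only on the restriction of $\Phi$ to an arbitrarily small neighbourhood of $x$. Values, subgradients and Hessians are local queries.

**Theorem 6.1.** *For every sufficiently large integer $N$, there are a dimension $d$ and a family of convex Lipschitz potentials on $\mathbb R^d$ with the following properties.*

1. *Each member has $\Lambda\le5\log N+6$, and its posterior is within total variation distance $0.01$ of a translate of $\mu$.*
2. *Every randomized algorithm making fewer than $N$ local queries has total variation error at least $0.9$ on some member.*

*Proof.* See Appendix E. ∎

In particular, adaptive MCMC or tempering driven by local queries cannot have cost polynomial in $\Lambda$ alone. Such a guarantee needs a further assumption, for instance on the location of the posterior or on the likelihood away from it.

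## 7. Conclusion

For log-concave likelihoods, the spectrum of $H_1$ controls the whole cost of inference, measured in MAP solves and likelihood evaluations. This includes finding the subspace and correcting for its complement. The dependence on the large eigenvalues and on the accuracy is polylogarithmic.

The result has limits. The polynomial has high degree, and we make no claim about practical speed. An exact solve counts as one operation, although its own cost can depend on the dimension and the conditioning. Likelihoods that are not log-concave are not covered. Finally, the posteriors in Theorem 6.1 have large means, and we do not know whether local queries suffice at a cost polynomial in $\Lambda+\|m\|^2$.

## Appendix A. Useful lemmas

The first three lemmas are quoted from the literature.

**Lemma A.1** ([2]; claim 4 is from [9]). *Let $\nu\propto e^{-\psi}\mu$, with $\psi$ convex and $\mu$ a standard Gaussian.*

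1. $\operatorname{Cov}\nu\preceq I$, *and* $\mathbb E_\nu e^{v^\top(X-\mathbb E_\nu X)}\le e^{\|v\|^2/2}$ *for all* $v$.
2. $W_2(\rho,\nu)^2\le2D_{KL}(\rho\,\|\,\nu)$ *for every probability measure* $\rho$.
3. $W_2(\nu,\mu)^2\le\mathbb E_\nu\|\nabla\psi\|^2$.
4. *If $T_1,T_2,T_3$ is a measurable partition and $\operatorname{dist}(T_1,T_2)\ge\theta$, then $\nu(T_3)\ge(\log2)\,\theta\,\nu(T_1)\nu(T_2)$.*

Claim 2 is Talagrand's inequality. Claim 3 combines its Gaussian case with the Gaussian logarithmic Sobolev inequality.

**Lemma A.2** ([21, Corollary 1.5]). *Let $P$ be a lazy reversible kernel with atomless invariant law $\nu$, and let $0<s<1/2$. Suppose that*

$$\int_TP(u,T^c)\,d\nu\ge\phi\,(\nu(T)-s)\quad\text{whenever }s<\nu(T)\le\tfrac12,$$

*and that $|\nu_0(T)-\nu(T)|\le\delta$ whenever $\nu(T)\le s$. Then*

$$\|\nu_0P^n-\nu\|_{TV}\le\delta+\frac\delta s\,e^{-n\phi^2/2}.$$

**Lemma A.3** (a special case of log-concave rounding and sampling [22]). *Let $U$ be convex on $\mathbb R^r$, with a known minimizer $z_*$. Suppose that, for a known $\kappa\ge2$,*

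$$\tfrac12\|z-z_*\|^2\le U(z)-U(z_*)\le\tfrac\kappa2\|z-z_*\|^2 .$$

*The density proportional to $e^{-U}$ can be sampled to total variation error $\delta$ with $\operatorname{poly}(r,\log\kappa,\log(1/\delta))$ evaluations of $U$ and arithmetic operations.*

**Lemma A.4.** *Let $B=A+C$, with $A\succ0$ and $C\succeq0$. The Lipschitz maps*

$$y=x-CG_B(x),\qquad x=y+CG_A(y)$$

*are inverse to each other. At corresponding points, $G_B(x)=G_A(y)=:g$ and*

$$\Phi_B(x)=\Phi_A(y)+\tfrac12g^\top Cg .$$

*Almost everywhere, the Jacobians satisfy*

$$\det\frac{\partial x}{\partial y}\le\frac{\det B}{\det A},\qquad\det\frac{\partial y}{\partial x}\ge\big(1-\operatorname{tr}(C\nabla^2\Phi_B)\big)_+ .$$

*Proof.* The optimality condition in (2) says that $g=G_B(x)$ if and only if $g\in\partial\Phi(x-Bg)$. In that case $\Phi_B(x)=\Phi(x-Bg)+\frac12g^\top Bg$. Since $x-Bg=(x-Cg)-Ag$, the claims about the maps and the values follow.

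The first Jacobian is $\det(I+C^{1/2}\nabla^2\Phi_AC^{1/2})$. It is at most $\det(I+C^{1/2}A^{-1}C^{1/2})=\det B/\det A$.

The second Jacobian is $\det(I-M)$ with $M=C^{1/2}\nabla^2\Phi_BC^{1/2}$. Since $0\preceq M\preceq I$, it is at least $(1-\operatorname{tr}M)_+$. ∎

## Appendix B. Proofs in Section 2

### B.1 Proof of Theorem 2.1

**Claim 1.** Fix $x,x'$ and let $y'=\operatorname{MAP}(x',B)$. Use $(1-t)x+ty'$ as a candidate in the minimization that defines $\Phi_{tB}$. This gives

$$\Phi_{tB}\big((1-t)x+tx'\big)\le(1-t)\Phi(x)+t\,\Phi_B(x').$$

Since $\mu$ is log-concave, the Prékopa–Leindler inequality yields $Z_{tB}\ge Z^{1-t}Z_B^{\,t}$.

**Claim 2.** The lower bound follows from $\Phi_B\le\Phi$. For the upper bound, define $F_R$ like $F$, with both integrals restricted to $\{\|x\|\le R\}$. The restricted prior is log-concave, so claim 1 also holds for $F_R$.

At points of differentiability, replacing $\Phi$ by its tangent plane in (2) gives

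$$\Phi_{tB}\ge\Phi-\tfrac t2\nabla\Phi^\top B\nabla\Phi .$$

Therefore

$$F_R(B)\le\frac{F_R(tB)}t\le\frac1t\log\mathbb E_\pi\Big[e^{\frac t2\nabla\Phi^\top B\nabla\Phi}\ \Big|\ \|X\|\le R\Big].$$

A finite convex function has bounded gradient on a ball. As $t\to0$, the right side therefore tends to $\frac12\mathbb E_\pi[\nabla\Phi^\top B\nabla\Phi\mid\|X\|\le R]$. Now let $R\to\infty$. ∎

### B.2 Proof of Proposition 2.2

**Claim 1.** Using $\operatorname{MAP}(x,B)$ as a candidate for $\Phi_{2B}(x)$ gives $\Phi_{2B}\le\Phi_B-\frac14G_B^\top BG_B$. The exponential moment is thus at most $e^{F(2B)-F(B)}$. Theorem 2.1 gives $F(2B)\le2F(B)$. The second bound follows from Jensen's inequality.

**Claim 2.** Since $\pi\le e^{F(B)}\varphi_B$, we have $D_{KL}(\pi\|\varphi_B)\le F(B)$. Apply Lemma A.1(2), and note that $W_2$ dominates the distance between the means.

**Claim 3.** Take

$$A=h(I+H_1)^{-1},\qquad C=hI-A=hH_1(I+H_1)^{-1}.$$

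Since $\lambda/(1+\lambda)\le\log(1+\lambda)$, we have $\operatorname{tr}C=\operatorname{tr}(AH_1)\le h\Lambda$. Hence $F(A)\le h\Lambda/2$. By claim 2, the mean $m_A$ of $\varphi_A$ satisfies $\|m_A\|^2\le2\|m\|^2+2h\Lambda$.

Change variables in $Z_{hI}$ by Lemma A.4. The Jacobian is at most $e^\Lambda$, and

$$-\tfrac12g^\top Cg-\tfrac12\|y+Cg\|^2\le-\tfrac12\|y\|^2+\tfrac12y^\top Cy .$$

It follows that $Z_{hI}/Z_A\le e^\Lambda\,\mathbb E_{\varphi_A}e^{Y^\top CY/2}$.

Write $e^{y^\top Cy/2}=\mathbb E_{\xi\sim\mu}e^{y^\top C^{1/2}\xi}$ and apply Lemma A.1(1). A Gaussian integral then gives

$$\mathbb E_{\varphi_A}e^{Y^\top CY/2}\le\det(I-C)^{-1/2}\,e^{\frac12m_A^\top C(I-C)^{-1}m_A}\le e^{\operatorname{tr}C+h\|m_A\|^2},$$

where the last step uses $C\preceq hI\preceq I/2$. Altogether,

$$F(hI)\le\big(1+\tfrac32h+2h^2\big)\Lambda+2h\|m\|^2\le3\Lambda+2h\|m\|^2 .\qquad∎$$

### B.3 Proof of Proposition 2.3

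First consider the exactly centred potential $\Phi^m$. Its posterior mean is zero, and its Gram matrix is $\operatorname{Cov}_\pi(\nabla\Phi)$. For this potential, Theorem 2.1 and Proposition 2.2 give

$$F(I)\le2F(I/2)\le6D,\qquad\mathbb E_{\varphi_I}\|G_I\|^2\le24D .$$

By Lemma A.1(3), $W_2(\varphi_I,\mu)^2\le24D$. Since $G_I$ is $1$-Lipschitz,

$$\mathbb E_\mu\|G_I\|\le2\sqrt{24D}\le10\sqrt D .$$

The formula for translated MAP solves shows that $G_I(\xi)=m-a$. By Gaussian concentration, with probability at least $1-\delta$,

$$\|m-a\|^2\le\big(10\sqrt D+\sqrt{2\log(1/\delta)}\big)^2\le200D+4\log(1/\delta).$$

The potential $\Phi^a$ has posterior mean $m-a$ and Gram matrix $\operatorname{Cov}_\pi(\nabla\Phi)+(m-a)(m-a)^\top$. Its value of $\Lambda$ is therefore at most $D+\|m-a\|^2\le L$. ∎

## Appendix C. Proofs in Section 3

In this appendix $B=B_r$ and $G=G_B(X)$, and expectations are over $X\sim\varphi_B$.

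### C.1 Proof of Proposition 3.1

Eigenvalue interlacing gives $\Lambda(\mathcal X_r)\le L$. Since $\min(\lambda,1)\le\log(1+\lambda)/\log2$,

$$\dim V+\operatorname{tr}\big((P_\perp-P_V)H_1\big)\le1.5L.\tag{6}$$

Put $c=h-\eta$, $C=cP_V$ and $A=B-C$. Thus $A$ is the matrix (4) for the enlarged subspace $\mathcal X_r+V$. We have $Z\le Z_A\le Z_B$, and we bound the two ratios separately.

For the first ratio, $\operatorname{tr}H_1\le e^\Lambda$ gives $\eta\operatorname{tr}H_1\le h$. By Theorem 2.1 and (6),

$$1-\frac Z{Z_A}\le F(A)\le\tfrac12(h+1.5hL)\le1.25\,hL.\tag{7}$$

For the second ratio, let $g=P_VG$ and $\Delta=\operatorname{tr}(P_V\nabla^2\Phi_B(X))\ge0$. Changing variables in $Z_A$ by Lemma A.4 gives

$$\frac{Z_A}{Z_B}\ge\mathbb E\Big[e^{\,cX^\top g+\frac12(c-c^2)\|g\|^2}(1-c\Delta)_+\Big]\ge1-c\,\mathbb E|X^\top g|-c\,\mathbb E\Delta .$$

Here we used $c\le1$, and $e^p(1-q)_+\ge1-|p|-q$ for $q\ge0$.

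The field $G_B$ is Lipschitz and $\varphi_B$ has Gaussian tails, so integration by parts gives $\mathbb E\Delta=\mathbb E[\|g\|^2+X^\top g]$. Also $2|X^\top g|\le\|P_VX\|^2+\|g\|^2$. Therefore

$$1-\frac{Z_A}{Z_B}\le2h\,\mathbb E\|g\|^2+h\,\mathbb E\|P_VX\|^2.\tag{8}$$

By Lemma A.1(1), Proposition 2.2(2), (5) and (6),

$$\mathbb E\|P_VX\|^2\le\dim V+2\|m\|^2+4F(B)\le19.5L .$$

Finally, $1-Z/Z_B$ is at most the sum of the left sides of (7) and (8). Since $20.75\,hL<0.21$, the claim follows. ∎

### C.2 Proof of Theorem 3.2

Consider a round that starts with $F(B)>\log2$. Let $S=h\|P_\perp G\|^2$ and $e=P_\perp G/\|P_\perp G\|$, with $e=0$ if $P_\perp G=0$. Proposition 3.1 gives

$$\mathbb E\big[S\,\|P_Ve\|^2\big]=h\,\mathbb E\|P_VG\|^2\ge0.14 .$$

Since $S\le G^\top BG$, Proposition 2.2(1) and (5) give

$$\mathbb E\exp(S/4)\le\exp(4L).\tag{9}$$

Thus $\mathbb E(S-36L)_+\le4\exp(-5L)<0.03$. It follows that $0.14\le36L\,\mathbb E\|P_Ve\|^2+0.03$, and so

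$$\mathbb E\|P_Ve\|^2\ge\frac1{330L}.\tag{10}$$

Let $M$ be the restriction of $I+P_\perp H_1P_\perp$ to $\mathcal X_\perp$, and suppose $e\ne0$. By Cramer's rule, the compression of $M$ to $\mathcal X_\perp\cap e^\perp$ has determinant $(e^\top M^{-1}e)\det M$. By the definition of $V$,

$$e^\top M^{-1}e\le1-\tfrac12\|P_Ve\|^2 .$$

The round therefore decreases $\Lambda(\mathcal X_r)$ by at least $\frac12\|P_Ve\|^2$. By (10), the expected decrease is at least $1/(660L)$.

Let $\tau$ be the number of rounds until $F(B_r)\le\log2$. The potential $\Lambda(\mathcal X_r)$ is nonincreasing and lies in $[0,L]$. Summing the expected decreases gives $\mathbb E\tau\le660L^2$, from any initial subspace.

Markov's inequality, applied to $k$ consecutive blocks of $\lceil1320L^2\rceil$ rounds, gives $\mathbb P(\tau>K)\le2^{-k}$. Enlarging the subspace decreases $B_r$, and hence $F(B_r)$. The bound on $F(B_r)$ therefore persists after time $\tau$. ∎

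## Appendix D. Proof of Theorem 4.1

Write $B=B_r$ and $G=G_B$. Let $\nu=e^{-\psi}\gamma$ be the marginal of $\varphi_B$ on $\mathcal X_\perp$. If $\mathcal X_\perp=\{0\}$, only Step 4 is needed. In Steps 1–3 the conditional draws of $z$ are exact.

Let $P$ be the kernel of the $u$-chain without the lazy step. For fixed $z$, the update is a Metropolis step for the conditional law of $u$. Hence $P$ is reversible with respect to $\nu$.

**Step 1: the initial law.** The function $\psi$ is convex by Prékopa's theorem. For $v\in\mathcal X_\perp$, Jensen's inequality and $\nabla^2\Phi_B\preceq B^{-1}$ give

$$\psi(u+v)\le\psi(u)+v^\top\mathbb E[P_\perp G\mid u]+\frac{\|v\|^2}{2h}.\tag{11}$$

Together with convexity, this shows that $\nabla\psi(u)=\mathbb E[P_\perp G\mid u]$. By Proposition 2.2(1) and (5),

$$\mathbb E_\nu\|\nabla\psi\|^2\le16L/h=(40L)^2 .$$

Also $\nu(\psi>2)\le e^{-2}$. Hence the set $\mathcal A=\{\psi\le2,\ \|\nabla\psi\|\le80L\}$ has $\nu(\mathcal A)\ge1/2$.

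By (5), Proposition 2.2 and Lemma A.1(3),

$$\begin{aligned}W_2(\nu,\gamma)&\le W_2(\varphi_B,\pi)+W_2(\pi,\varphi_{I/2})+W_2(\varphi_{I/2},\mu)\\&\le2\sqrt{8L}+\sqrt{32L}\le12\sqrt L .\end{aligned}$$

An optimal coupling and Markov's inequality show that the $24\sqrt L$-neighbourhood of $\mathcal A$ has $\gamma$-measure at least $1/4$. Put

$$R=24\sqrt L+1+\sqrt{2\log(2/\delta)},\qquad s=\tfrac\delta2\,e^{-100LR^2}.$$

By Gaussian isoperimetry, the $R$-neighbourhood of $\mathcal A$ has $\gamma$-measure at least $1-\delta/2$. On that neighbourhood, (11) gives

$$\psi\le2+80LR+50LR^2\le100LR^2 .$$

Consequently $\nu(T)\le s$ implies $\gamma(T)\le\delta$, and hence $|\gamma(T)-\nu(T)|\le\delta$.

**Step 2: large changes of the potential are rare.** Let $z+u\sim\varphi_B$ and $\xi\sim\gamma$ be independent. Define

$$u_t=u\cos t+\xi\sin t,\qquad\xi_t=-u\sin t+\xi\cos t,\qquad\omega_t=G(z+u_t)^\top\xi_t .$$

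Then $\omega_t$ is the derivative of $\Phi_B(z+u_t)$ in $t$. Set $c=1/16$ and

$$p=\mathbb P\big(|\Phi_B(z+u_\theta)-\Phi_B(z+u)|>c\big).$$

Let $\sigma$ be the first time at which $|\Phi_B(z+u_t)-\Phi_B(z+u)|$ reaches $c$. If $\sigma\le\theta$, then

$$\int_0^\sigma\Big(|\omega_t|-\frac c{2\theta}\Big)_+dt\ge\frac c2 .$$

For $t<\sigma$ we have $e^{-\Phi_B(z+u)}\le e^ce^{-\Phi_B(z+u_t)}$. The rotation $(u,\xi)\mapsto(u_t,\xi_t)$ preserves $\gamma\otimes\gamma$. Therefore

$$p\le\frac2c\int_0^\theta\mathbb E\Big[\mathbf 1_{t<\sigma}\Big(|\omega_t|-\frac c{2\theta}\Big)_+\Big]dt\le\frac{2e^c\theta}c\,\mathbb E\Big(|\omega_0|-\frac c{2\theta}\Big)_+ .$$

Let $\lambda=\sqrt{h/2}$. Inequality (9) holds for every subspace, so integrating first over $\xi$ gives $\mathbb Ee^{\lambda|\omega_0|}\le2e^{4L}$. Using $x_+\le e^{\lambda x}/\lambda$, we obtain

$$\frac pc\le\frac{1100\,\theta}\lambda\exp\Big(4L-\frac\lambda{32\theta}\Big).$$

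Choose

$$\theta=\frac{\lambda}{32\big(4L+\log(13200/(\lambda s))\big)},$$

so that $p/c\le\theta s/12$.

Let $\mathcal G$ be the set of $u$ for which the conditional probability of a change larger than $c$ is at most $c$. Markov's inequality gives

$$\nu(\mathcal G^c)\le\theta s/12.\tag{12}$$

From any $u\in\mathcal G$, the rejection probability is at most $c+(1-e^{-c})\le1/8$.

**Step 3: conductance.** If $\|u-v\|\le\theta$, the Gaussian proposals from $u$ and $v$ differ in total variation by at most $\theta\cot\theta/\sqrt{2\pi}\le0.4$. If also $u,v\in\mathcal G$, then

$$\|P(u,\cdot)-P(v,\cdot)\|_{TV}\le0.4+\tfrac18+\tfrac18<\tfrac23 .$$

Let $s<\nu(T)\le1/2$, and define

$$T_1=\{u\in T\cap\mathcal G:P(u,T^c)<\tfrac16\},\qquad T_2=\{u\in T^c\cap\mathcal G:P(u,T)<\tfrac16\}.$$

Let $T_3$ be the complement of $T_1\cup T_2$. The preceding bound gives $\operatorname{dist}(T_1,T_2)\ge\theta$.

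We claim that $\nu(T_3)\ge\theta\nu(T)/12$. This is clear if $\nu(T_3)\ge\nu(T)/2$. Otherwise $\nu(T_1)\ge\nu(T)/2$ and $\nu(T_2)\ge1/4$, and the claim follows from Lemma A.1(4).

By reversibility and (12),

$$\int_TP(u,T^c)\,d\nu\ge\frac1{12}\,\nu(T_3\cap\mathcal G)\ge\frac\theta{144}\big(\nu(T)-s\big).$$

Lemma A.2 applies to the lazy chain with $\phi=\theta/288$. After

$$n=\big\lceil2(288/\theta)^2\log(1/s)\big\rceil$$

steps, the error is at most $2\delta$. Since $\log(1/s)=O(L(L+\log(1/\delta)))$ and $1/\theta=O(\sqrt L\log(1/s))$, this $n$ has the stated order.

**Step 4: the conditional draws.** The conditional potential on $\mathcal X_r$ is $U(z)=\Phi_B(z+u)+\frac12\|z\|^2$. Its Hessian lies between $I$ and $(1+1/\eta)I$, and $\log(1+1/\eta)=O(L)$.

Insert (2) into $U$ and minimize over $z$ first. This shows that the minimizer of $U$ is

$$z_*=\frac1{1+\eta}\,P_r\operatorname{MAP}\big(u,(1+\eta)P_r+hP_\perp\big),$$

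which costs one query. Each value of $U$ costs two queries. Apply Lemma A.3 with error $\delta/(n+1)$ to each of the at most $n+1$ conditional draws. The total error is at most $3\delta$, and the cost is as claimed. ∎

## Appendix E. Proof of Theorem 6.1

Set $a=8N^2$, $M=4aN$ and $d=16Na^2$. For orthonormal $v_1,\dots,v_N\in\mathbb R^d$, let $b=a\sum_jv_j$. Then $\|b\|^2=64N^5$ and $\|b\|=\sqrt d/4$. Define

$$\ell(x)=b^\top(b-x),\qquad\Omega(x)=4M\big(\|x\|-2\sqrt d\big),$$

$$\Psi_t(x)=M\max_{j\le t}\Big(\frac a2-v_j^\top x-jN\Big),\qquad\Phi=\max(\ell,\Psi_N,\Omega).$$

The potential $\Phi$ is convex and $4M$-Lipschitz.

**Claim 1.** Let

$$E=\big\{x:\ |v_j^\top x-a|\le a/4\text{ for all }j,\quad\|x-b\|\le\tfrac32\sqrt d\big\}.$$

On $E$ we have $\ell\ge-Ma/16$, $\Psi_N\le-Ma/4$ and $\Omega\le-Ma$. Hence $\Phi=\ell$ near $E$.

The density proportional to $e^{-\ell}\mu$ is $\mathcal N(b,I)$. It gives $E^c$ probability at most

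$$q=2Ne^{-2N^4}+e^{-d/8}.$$

Since $\Phi\ge\ell$ everywhere, $\pi(E^c)\le q$ and $\|\pi-\mathcal N(b,I)\|_{TV}\le q$.

Moreover, $H_1\preceq bb^\top+H'$, where $H'\succeq0$ and $\operatorname{tr}H'\le16M^2q\le1$ for large $N$. Therefore

$$\Lambda\le\log(1+64N^5)+1\le5\log N+6 .$$

**Claim 2.** Draw the frame $(v_j)$ uniformly at random. We may assume that the algorithm queries $x_1,\dots,x_{N-1}$ and outputs $x_N$.

Consider a simulated run in which query $t$ is answered using $\max(\Psi_t,\Omega)$. In this run, $x_t$ depends only on $v_1,\dots,v_{t-1}$ and the algorithm's randomness. Given these, each $v_j$ with $j\ge t$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. By the spherical tail bound, with probability at least $1-2N^2e^{-N^2/256}$,

$$|v_j^\top x_t|<N/2\quad\text{for all }t\le j\le N\text{ such that }\|x_t\|\le4\sqrt d.\tag{13}$$

On this event, $\Phi=\max(\Psi_t,\Omega)$ near each $x_t$. There are two cases.

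- Suppose $\|x_t\|>4\sqrt d$. Then $\Omega(x_t)>2M\|x_t\|$, which exceeds both $\ell(x_t)$ and $\Psi_N(x_t)$.

- Suppose $\|x_t\|\le4\sqrt d$. By (13), every term of $\Psi_N$ with $j>t$ is strictly below the term $j=t$. Put $w=\max_{j\le N}(-v_j^\top x_t)$, so that $w>-N/2\ge-a/8$. Then

$$\Psi_N(x_t)\ge4aN\Big(\frac{3a}8+w\Big)>aN(a+w)\ge\ell(x_t).$$

By locality and induction on $t$, the true run coincides with the simulated run on the event (13).

Every point of $E$ has norm below $4\sqrt d$ and satisfies $v_N^\top x\ge3a/4$. So (13) implies $x_N\notin E$. Averaging over frames, there is a frame for which the output lies in $E$ with probability at most $2N^2e^{-N^2/256}$. For that frame $\pi(E)\ge1-q$, so the total variation error exceeds $0.9$ when $N$ is large. ∎
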